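# AN AUCTION WITH POLYLOGARITHMICALLY MANY ROUNDS FOR TRANSPORTATION PROBLEMS WITH NONLINEAR TARIFFS AND A FIXED TOLERANCE ON THE DEMANDS

Claude

*Autonomous unpublished manuscript*

### Abstract

Auction algorithms for the transportation problem satisfy the supplies and demands exactly and allow an error in the prices. This paper gives a local auction that places the error in the quantities instead. The profit of a source may be any decreasing bijection of the price it pays. Let $W$ be the sum of all supplies and demands, measured in units of the smallest one. After $O(\delta^{-2}\log^2(W/\delta))$ rounds, whatever the profit functions, every price lies between the equilibrium prices of two problems whose quantities differ from the given ones by factors $e^{\pm\delta}$. A scaled version finds a flow satisfying $\epsilon$-complementary slackness, with each demand changed by a factor of at most $e^{\delta}$. Its number of rounds is polynomial in $1/\delta$, $\log W$ and $\log(C/\epsilon)$, where $C$ bounds the prices. Two consequences follow. Stable marriage is in NC if any fixed positive fraction of the persons may be removed. The optimal value of the linear assignment problem is computed exactly, for all real data, by a polynomial size circuit of additions, subtractions and maxima.

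## 1. Introduction

We propose a relaxation method for transportation problems whose number of bidding rounds does not depend on the values being bid for. Each node keeps a sorted list of prices, called a ladder, and revises it using only the ladders of its neighbors. The method has no bidding increment. It may be started from arbitrary ladders and run asynchronously.

Bertsekas and Castanon [9] extended the auction algorithm to linear transportation problems, aiming at a local method suited to massively parallel machines. The obstacle is the price war, a long sequence of small bids. They remove some price wars by letting similar persons bid jointly, and they limit the others by $\epsilon$-scaling. Belief propagation [8,16] is also local, but its convergence bounds depend on the range of the values and require a unique optimum. There are local methods that approximate the optimal total value in polylogarithmically many rounds, for example [2], but a guarantee on the total value does not locate any individual price.

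We allow the profit $a_{ij}-p_j$ to be replaced by a nonlinear function $g_{ij}(p_j)$, which we call a tariff. This is the model of Demange and Gale [12], with classes of similar persons and objects. It covers taxes and income effects, and it can encode stable marriage. In general there is no objective function to optimize. The usual argument for $\epsilon$-scaling also fails, because a chain of tariffs can magnify a small price error. Ascending auctions can take arbitrarily long in this model [3].

Sequential methods include an approximation scheme for piecewise linear tariffs [5] and a polynomial algorithm for a related model [7]. The recent polynomial algorithms for $\ell_1$-nonexpansive maps [22,23] can be applied to smoothed price adjustment. Our concern is the stronger requirement behind [9]: local computation, few rounds, and work nearly linear in the number of arcs. We prove the following, with $W$ and $C$ as in the abstract.

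(a) For arbitrary tariffs, $O(\delta^{-2}\log^2(W/\delta))$ rounds place *every* price between the equilibrium prices for quantities perturbed by $e^{\pm\delta}$ (proposition 1).

(b) In $O(\delta^{-2}\log^5(WC/(\epsilon\delta)))$ rounds we obtain a flow and prices satisfying $\epsilon$-complementary slackness, with every demand perturbed by a factor of at most $e^{\delta}$ (proposition 5). The nodes share one bit per stage. It is obtained either from a global sum or, with a small failure probability, from a public coin.

(c) For integer quantities, $O(W^2\log^2W)$ rounds give the exact lowest equilibrium prices (proposition 3).

To our knowledge, no bounds of the form (a) or (b) were known for nonlinear tariffs. Stable marriage illustrates the difficulty. It is complete for comparator circuits [20], and the exact parallel algorithm of [13] takes time about the square root of the input size. The fast approximate methods need bounded preference lists [14], or allow a fixed fraction of all acceptable *pairs* to block [21]. From (b) we obtain an NC algorithm, for unrestricted lists, that leaves no blocking pair once a fixed, arbitrarily small fraction of the *persons* is removed.

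Result (c) can be implemented without branching. This gives polynomial size $(\max,+,-)$ circuits, and hence ReLU networks, for the assignment problem, a case left open by Hertrich and Sering [17]. Without subtraction such circuits need exponential size [19].

Several ingredients are borrowed. At a single price threshold, our update is the damped matrix scaling step of unbalanced optimal transport [11], which is related to proportional allocation [1]. Scaling iterations for nonlinear tariffs appear in [15], but there the smoothing acts on the payoffs. The treatment of asynchronism is that of [10], and section 5 resembles recursive regularization [4]. The new elements are the use of all thresholds at once, the summation by parts in proposition 2, and the simultaneous bisection of all prices in proposition 6.

Section 2 formulates the problem, and section 3 gives the algorithm and its analysis. Exact prices are treated in section 4, scaling in section 5, and ordinal preferences in section 6.

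## 2. The transportation problem with nonlinear tariffs

Consider a bipartite graph with $N$ sources $i$, $M$ sinks $j$, and $A$ arcs. The letters $u,v$ denote nodes of either kind. Each arc has a continuous, strictly decreasing bijection $g_{ij}:\mathbb R\to\mathbb R$, which gives the profit of $i$ per unit when $j$ has a given price. We write $g_{ji}=g_{ij}^{-1}$ and call both profits and prices *payoffs*. Thus $g_{vu}(t)$ is the payoff of $v$ when its partner $u$ receives $t$. An evaluation of $g_{vu}$ counts as one operation. For a flow $f$, let $f(v)$ be the total flow at $v$.

In section 5 the quantity of a node will depend on its payoff. We therefore give each node a nondecreasing *quantity function* $b_v$ with finitely many steps, zero for $t<0$ and positive for $t>0$. These data form a *market* $\mathcal M$. The quantities are *fixed* if $b_i(t)=\alpha_i$ and $b_j(t)=\beta_j$ for all $t>0$. We then write $b_v$ for the constant, and $b(S)$ for its sum over a set $S$.

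A pair $(\pi,f)$ of nonnegative vectors is *compatible* if, on every arc,

$$\pi_i\ge g_{ij}(\pi_j),\qquad\text{with equality if } f_{ij}>0. \tag{1}$$

A compatible pair is a *lower solution* if

$$f(j)\ge b_j(\pi_j-)\ \text{ for all sinks},\qquad f(i)\le b_i(\pi_i+)\ \text{ for all sources}. \tag{2}$$

It is an *upper solution* if (2) holds with the roles of sources and sinks exchanged. It is an *equilibrium* if it is both. We apply these names also to $\pi$ alone.

For fixed quantities, equilibrium requires $f(v)\le b_v$, with equality if $\pi_v>0$. When also $g_{ij}(t)=a_{ij}-t$, these are the optimality conditions of the problem in [9, section 5]:

$$\text{maximize }\sum a_{ij}f_{ij}\quad\text{subject to } f(i)\le\alpha_i,\ \ f(j)\le\beta_j,\ \ f\ge0. \tag{TPI}$$

An equilibrium always exists, by a standard argument. Take $B$ larger than all quantities and all numbers $g_{vu}(0)$, and let all flows and payoffs range over $[0,B]$. Let $f_{ij}$ respond to $\pi$ by being $B$, arbitrary, or $0$, according as the inequality in (1) is violated, tight, or slack. Let $\pi_v$ respond to $f$ by any $t$ with $b_v(t-)\le f(v)\le b_v(t+)$, where $b_v(B+)$ is read as $\infty$. Kakutani's theorem gives a fixed point. If $\pi_v=B$, all arcs at $v$ are slack and $f(v)=0<b_v(B-)$, which is impossible. Hence $f(v)\le b_v(\pi_v+)<B$ for all $v$, and no arc is violated.

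Let $\mathcal M(s)$ be the market in which the source quantities are multiplied by $e^{s}$ and the sink quantities by $e^{-s}$. A lower solution of $\mathcal M(s)$ remains one when $s$ increases, and an upper solution remains one when $s$ decreases. We write $\pi\preceq\pi'$ if $\pi_j\le\pi'_j$ for all sinks and $\pi_i\ge\pi'_i$ for all sources.

Multiplying all quantities by a common constant does not affect the payoffs. We assume that

$$b_v(t)\ge1\ \ (t>0),\qquad \sum_v\max_t b_v(t)\le W, \tag{3}$$

and that $W$ is known to the nodes. Then $2\le N+M\le W$ and $A\le W^2/4$. We will also run the algorithm on markets whose quantities have been changed by factors between $1/e$ and $e$. There (3) is restored, without further comment, by multiplying all quantities by $e$ and $W$ by $e^2$.

## 3. The ladder auction

Fix an accuracy $\delta\in(0,1]$ and put

$$L=\ln\frac{16W}{\delta},\qquad \tau=\frac{\delta^2}{256L^2},\qquad K=\left\lceil\frac{32}{\tau}\right\rceil,\qquad \ell_k=\frac{k\delta}{K}. \tag{4}$$

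Each node $v$ keeps a *ladder*

$$0=z_v(-K)\le z_v(-K+1)\le\dots\le z_v(K).$$

The rungs may be viewed as similar copies of the node, each making a different assumption about how scarce its side of the market is. The *reported payoff* of $v$ is $p_v=z_v(0)$. Rung $k$ has weight $\omega_k$, where

$$\omega_{-K}=e^{-\delta/\tau},\qquad \omega_k=e^{\ell_k/\tau}-e^{\ell_{k-1}/\tau}\quad(k>-K).$$

A round has two phases, which are the same for sources and sinks.

**BIDDING PHASE**

For each node $u$, each neighbor $v$, and each rung $k$:

Node $u$ sends to $v$ the bid $g_{vu}(z_u(k))$, with weight $\omega_k$.

**PRICING PHASE**

For each node $v$:

Let $D_v(t)$ be the total weight of the bids received that exceed $t$. For $k>-K$, set

$$z_v(k):=\inf\{t>0\mid D_v(t)\le b_v(t)\,e^{-(1+\tau)\ell_k/\tau}\}. \tag{5}$$

Each new rung is thus the clearing price of a uniform price auction. All rungs of a node are found by sorting the bids and forming partial sums. We refer to the algorithm as LADDER.

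To cover asynchronous operation, give the initial ladders *age* $0$. The age of a new ladder is one more than the least age of the ladders used to compute it.

**PROPOSITION 1**

Let LADDER be run on a market $\mathcal M$ satisfying (3), from any initial ladders, and let $p$ be reported by ladders of age at least $\lceil3/\tau\rceil$. Then

$$\pi^-\preceq p\preceq\pi^+$$

for every lower solution $\pi^-$ of $\mathcal M(-\delta)$ and every upper solution $\pi^+$ of $\mathcal M(\delta)$. In particular, this holds for their equilibria.

For the proof we pass from ladders to their inverse functions. A *schedule* is a nondecreasing function $\lambda_v:(0,\infty)\to[-\delta,\delta]$ with finitely many steps. We set $\lambda_v(t)=-\infty$ for $t<0$. Values at finitely many points are ignored throughout, and $\|\cdot\|$ denotes the supremum over all nodes and all remaining $t>0$.

A ladder defines the schedule that equals $\ell_k$ between $z_v(k)$ and $z_v(k+1)$, where $z_v(K+1)=\infty$. Since $g_{vu}(z)>t$ is equivalent to $z<g_{uv}(t)$, the weights telescope to give

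$$D_v(t)=\sum_{u\text{ adjacent to }v}\exp\big(\lambda_u(g_{uv}(t))/\tau\big). \tag{6}$$

For arbitrary schedules, define $D_v$ by (6), and put

$$U_v(t)=\frac{\tau}{1+\tau}\ln\frac{b_v(t)}{D_v(t)},\qquad (T\lambda)_v(t)=\max\{-\delta,\min\{\delta,U_v(t)\}\}, \tag{7}$$

with $U_v(t)=\infty$ if $D_v(t)=0$. The mapping $T$ takes schedules to schedules, and (5) replaces $\lambda_v$ by $(T\lambda)_v$ rounded down to the levels $\ell_k$. If the schedules change by at most $a$, then $D_v$ changes by a factor of at most $e^{a/\tau}$. Therefore

$$\|T\lambda-T\lambda'\|\le\frac{\|\lambda-\lambda'\|}{1+\tau}. \tag{8}$$

Convergence is thus immediate, and the difficulty is to identify the limit. A threshold carried around a cycle of tariffs usually returns as a different threshold. Equations (7) therefore describe a flow on an infinite graph, and they cannot simply be added to balance supply against demand. The next proposition uses the monotonicity of the schedules to recover such a balance.

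**PROPOSITION 2**

Suppose that (3) holds and $\|T\lambda-\lambda\|\le\tau\delta/64$. If $(\pi,f)$ is a lower solution of $\mathcal M(-\delta)$, then

$$\lambda_j(t)\le-\delta/2\ \text{ for } t<\pi_j,\qquad \lambda_i(t)\ge\delta/2\ \text{ for } t>\pi_i,$$

at all sinks $j$ and sources $i$.

*Proof*

Put $c=\delta/32$, $r=32L/\delta$ and $\mu=8L/\delta$. Then $r\mu=1/\tau$, $L/r=c$ and $1/r\le c$. Let

$$\bar\alpha_i=e^{-\delta}b_i(\pi_i+),\qquad \bar\beta_j=e^{\delta}b_j(\pi_j-).$$

By (2), $f(i)\le\bar\alpha_i$ and $f(j)\ge\bar\beta_j$. By (3), $\bar\alpha_i\ge1/e$, $\sum_i\bar\alpha_i\le W$, and $\bar\beta_j\le eW\le e^L$. Define

$$Y_j(t)=\exp\big(\mu(\lambda_j(t)+\tfrac34\delta)^+\big)\quad(t<\pi_j),\qquad Y_i(t)=\exp\big(\mu(\tfrac34\delta-\lambda_i(t))^+\big)\quad(t>\pi_i).$$

The function $Y_j$ is nondecreasing and equals $1$ for $t<0$. The function $Y_i$ is nonincreasing. It equals $1$ for large $t$, because there $D_i(t)=0$ and $(T\lambda)_i(t)=\delta$. Let $y_j=Y_j(\pi_j-)$ and $y_i=Y_i(\pi_i+)$. Since $2L/\mu=\delta/4$, it suffices to show that $y_v\le e^{2L}$ for every node.

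(a) *Inequalities at a node.* For $t>0$, let $X_v(t)=e^{\lambda_v(t)/\tau}D_v(t)$. By (7),

$$X_v(t)=b_v(t)\,e^{-\lambda_v(t)}\exp\Big(\frac{1+\tau}{\tau}\big(\lambda_v(t)-U_v(t)\big)\Big).$$

If $Y_j(t)>1$, then $(T\lambda)_j(t)>-\delta$, so $U_j(t)\ge(T\lambda)_j(t)\ge\lambda_j(t)-\tau\delta/64$. If $Y_i(t)>1$, then $(T\lambda)_i(t)<\delta$, so $U_i(t)\le\lambda_i(t)+\tau\delta/64$. Since $(1+\tau)\delta/64\le c$ and $b_v$ is nondecreasing, we obtain

$$Y_j(t)>1\ \Rightarrow\ X_j(t)\le\bar\beta_j,\qquad\quad Y_i(t)>1\ \Rightarrow\ X_i(t)\ge e^{7c}\bar\alpha_i. \tag{9}$$

(b) *Summation by parts on an arc.* Fix an arc $(i,j)$, and let $t$ increase from $-\infty$ to $g_{ji}(\pi_i)$, excluding the endpoint. Then $g_{ij}(t)$ decreases through all of $(\pi_i,\infty)$, and $t<\pi_j$ by (1). Put

$$P(t)=Y_j(t),\qquad R(t)=Y_i(g_{ij}(t)),\qquad \rho=P/R,$$

$$x(t)=\exp\big((\lambda_j(t)+\lambda_i(g_{ij}(t)))/\tau\big).$$

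Here $x(t)$ is the contribution of this arc to $X_i(g_{ij}(t))$ and, when $t>0$, to $X_j(t)$. From $r\mu=1/\tau$ we have

$$P>1\ \Rightarrow\ \rho^r\le x,\qquad\quad R>1\ \Rightarrow\ \rho^r\ge x. \tag{10}$$

Both $P$ and $R$ are nondecreasing step functions that start at $1$. The function $\Phi(P,R)=P^{r+1}/R^r$ is convex on the positive quadrant. At each step of the pair $(P,R)$, including steps where both jump, it follows that

$$\Delta\Phi\le(r+1)\rho^r\,\Delta P-r\rho^{r+1}\,\Delta R,$$

where $\rho$ is evaluated *after* the step. Since $\Phi$ starts at $1$ and stays positive, summing over the steps gives

$$\sum\rho^{r+1}\Delta R\le\Big(1+\frac1r\Big)\sum\rho^r\Delta P+\frac1r. \tag{11}$$

(c) *Summation over the arcs.* A jump of $Y_i$ appears on the left of (11) for every arc at $i$, and $Y_i>1$ after that jump. There are at most $W$ such arcs. By (10), the power mean inequality, and (9), the total coefficient of the jump is at least

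$$\sum_{\text{arcs at } i}x^{1+1/r}\ge X_i\,(X_i/W)^{1/r}\ge X_i\,(eW)^{-1/r}\ge e^{6c}\bar\alpha_i.$$

A jump of $Y_j$ appears on the right of (11) for some of the arcs at $j$. By (10) and (9), the sum of $\rho^r$ over these arcs is at most $\bar\beta_j$. Adding (11) over all arcs therefore yields

$$e^{6c}\sum_i\bar\alpha_i(y_i-1)\le e^{c}\sum_j\bar\beta_j(y_j-1)+A. \tag{12}$$

(d) *Comparison with the flow $f$.* If $f_{ij}>0$, then $g_{ji}(\pi_i)=\pi_j$, so the last value of $\rho$ on this arc is $y_j/y_i$. If $y_j>1$, then (9) and (10) give $(y_j/y_i)^r\le\bar\beta_j\le e^L$. Hence, whether or not $y_j>1$,

$$f_{ij}>0\ \Rightarrow\ y_j\le e^{c}y_i. \tag{13}$$

Let $Z=\sum_i\bar\alpha_iy_i$. Then $\sum_j\bar\beta_jy_j\le\sum f_{ij}y_j\le e^cZ$, and (12) gives

$$e^{6c}(Z-W)\le e^{2c}Z+A.$$

Since $1-e^{-4c}\ge\delta/9$ and $W+A\le W^2$, we conclude that $Z\le9W^2/\delta$. Thus $y_i\le9eW^2/\delta$ for every source. If $y_j>1$, then $\pi_j>0$, so $f(j)>0$ and (13) applies to some arc at $j$. In all cases $y_v\le26W^2/\delta\le e^{2L}$. Q.E.D.

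*Proof of proposition 1*

By (8), finitely many applications of $T$ produce schedules $\bar\lambda$ with $\|T\bar\lambda-\bar\lambda\|\le\tau\delta/64$. Allow each update of the algorithm to differ from $(T\lambda)_v$ by as much as $\tau\delta/16$. The rounding in (5) uses at most half of this allowance.

If the inputs of an update are within $a$ of $\bar\lambda$, its output is within $a/(1+\tau)+5\tau\delta/64$ of $\bar\lambda$. By induction, a schedule of age at least $k$ is within

$$2\delta(1+\tau)^{-k}+\tfrac5{64}(1+\tau)\delta$$

of $\bar\lambda$. Since $(1+\tau)^{1/\tau}\ge2$, this is less than $\delta/2$ when $k\ge3/\tau$.

Applying proposition 2 to $\bar\lambda$, we find that the computed schedules satisfy $\lambda_j(t)<0$ for $t<\pi_j^-$ and $\lambda_i(t)>0$ for $t>\pi_i^-$. Since $p_v=\inf\{t>0\mid\lambda_v(t)\ge0\}$, it follows that $\pi^-\preceq p$. Exchanging sources and sinks leaves the algorithm unchanged and gives $p\preceq\pi^+$. Q.E.D.

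## 4. Exact prices for integer quantities

In [9], integrality of the values makes a sufficiently small $\epsilon$ harmless. Here integrality of the quantities does the same for $\delta$, and the tariffs remain unrestricted.

**PROPOSITION 3**

Let the quantities be fixed positive integers with sum $W$, and let $\delta=1/(4W)$. Then LADDER, run on $\mathcal M(-\delta)$ with accuracy $\delta$, reports after $O(W^2\log^2W)$ rounds the equilibrium payoff vector of $\mathcal M$ that is least in the order $\preceq$.

*Proof*

Let $(\pi,f)$ be an equilibrium of $\mathcal M(-2\delta)$. By proposition 1, $\pi\preceq p\preceq\pi'$ for every equilibrium $\pi'$ of $\mathcal M$. It remains to show that $\pi$ is itself an equilibrium of $\mathcal M$.

Let $Q=\{v\mid\pi_v>0\}$. Maximize $\sum_{v\in Q}x(v)$ over the flows $x\ge0$ that use only arcs tight in (1) and satisfy $x(v)\le b_v$. By total unimodularity the maximum is an integer, and it is at most $b(Q)$. The flow $e^{-2\delta}f$ is feasible and has value at least $e^{-4\delta}b(Q)>b(Q)-1$. So the maximum equals $b(Q)$, and a maximizer forms an equilibrium of $\mathcal M$ together with $\pi$. Q.E.D.

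An equilibrium flow can then be found by a feasible flow computation on the tight arcs, in which the tariffs play no further part.

**PROPOSITION 4**

Fix a graph and positive integer quantities with sum $W$. There is a circuit of size polynomial in $W$, with gates $\max$, $+$ and $-$, that computes the optimal value of (TPI) for all real inputs $a_{ij}$. In particular, the $N\times N$ assignment problem has such a circuit of size polynomial in $N$.

*Proof*

We unroll the computation of proposition 3, starting from zero ladders. Each bid $a_{ij}-z$ is a subtraction. The optimal value is $\sum_vb_vp_v$, which is formed by additions. Only (5) needs attention.

Suppose that a node receives $m$ bids. Let $q_k$ be the right side of the inequality in (5), which is now a constant. By (4), $q_{k-1}\ge(1+\delta/33)q_k$. To compute rung $k$, round every weight down to a multiple of $q_k\delta/(33m)$. This lowers $D_v$ by at most $q_k\delta/33$, so the resulting rung satisfies

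$$z_v(k-1)\le\tilde z_v(k)\le z_v(k).$$

The new ladder is therefore sorted, and its schedule is within the allowance in the proof of proposition 1.

Let $n=\lfloor33m/\delta\rfloor+1$. List each bid once for each unit of its rounded weight, but at most $n$ times, and append $n$ zeros. Then $\tilde z_v(k)$ is the $n$th largest entry of the list. The multiplicities do not depend on the inputs, so a sorting network of polynomial size computes this entry. Its gates are $\max(x,y)$ and $\min(x,y)=x+y-\max(x,y)$.

For the assignment problem, first add $\max|a_{ij}|$ to all values. Then (TPI) has a complete assignment among its optimal solutions, and we subtract $N\max|a_{ij}|$ at the end. Q.E.D.

## 5. The scaled ladder auction

When $\delta$ is not small, the intervals of proposition 1 may be wide, and the reported prices need not support a good flow. We now show how to narrow all intervals together while changing the quantities very little.

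In this section the given quantities are fixed real numbers satisfying (3). Let $\epsilon>0$, and let $C\ge\epsilon$ be a known upper bound on the reservation prices $g_{ji}(0)$. We say that $f\ge0$ and $p\ge0$ satisfy *$\epsilon$-complementary slackness* ($\epsilon$-CS) if, for each source $i$ and all sinks $j,k$ adjacent to it,

$$f_{ij}>0\ \Rightarrow\ g_{ij}(p_j)\ge\max\{0,\ g_{ik}(p_k+\epsilon)\}, \tag{14}$$

$$f(i)<\alpha_i\ \Rightarrow\ g_{ik}(p_k+\epsilon)\le0. \tag{15}$$

**PROPOSITION 5**

Let $0<\delta\le1$ and $\Lambda=\ln(WC/(\epsilon\delta))$. In $O(\Lambda^5/\delta^2)$ rounds, each sending $O(\Lambda^4/\delta^2)$ numbers along every arc, one can compute $f$ and $p$ that satisfy $\epsilon$-CS and

$$f(i)\le\alpha_i,\qquad f(j)\le e^{\delta}\beta_j,\qquad p_j>0\ \Rightarrow\ f(j)\ge e^{-\delta}\beta_j. \tag{16}$$

Besides the parameters, the nodes share $O(\Lambda)$ bits. If each bit is obtained by comparing two sums over the sinks, the method is deterministic. If the bits are public fair coins, it succeeds with probability at least $1-1/W$. On a parallel machine, it uses $A\Lambda^{O(1)}/\delta^4$ operations and time $\Lambda^{O(1)}/\delta^2$.

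The algorithm has $J$ stages, where

$$J=\lceil\log_2(W^2C/\epsilon)\rceil,\qquad \gamma=\delta/10,\qquad h=\gamma/(7J).$$

It maintains a market $\mathcal N$, initially $\mathcal M$, and an interval $I_j$ for each sink, initially $[0,C]$. Every run of LADDER has accuracy $h$. A stage has two phases.

**ANCHORING PHASE**

Run LADDER on $\mathcal N$, obtaining $p$. Form a market $\mathcal N'$ by multiplying each quantity function by $e^{-5h}$ for $t<p_v$ and by $e^{5h}$ for $t>p_v$.

**BISECTION PHASE**

Run LADDER on $\mathcal N'(-4h)$, $\mathcal N'$ and $\mathcal N'(4h)$, obtaining $p^-$, $p^0$ and $p^+$. Then do one of the following, making the same choice at all nodes:

(a) Set $\mathcal N:=\mathcal N'(-2h)$ and $I_j:=[p_j^-,p_j^0]$.

(b) Set $\mathcal N:=\mathcal N'(2h)$ and $I_j:=[p_j^0,p_j^+]$.

Choose the alternative with the smaller total length $\sum_j|I_j|$, or choose by a coin.

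**PROPOSITION 6**

After each stage, and for $|s|\le h$, every equilibrium of $\mathcal N(s)$ has its sink prices in the intervals $I_j$. Each stage at least halves $\sum_j|I_j|$, in conditional expectation if a coin is used.

*Proof*

The first assertion holds initially. Indeed, a sink with a positive equilibrium price receives flow from some source $i$, so its price is $g_{ji}(\pi_i)\le C$.

Assume that it holds before a stage. Let $\pi^-$ and $\pi^+$ be equilibria of $\mathcal N(-h)$ and $\mathcal N(h)$. By proposition 1, $\pi^-\preceq p\preceq\pi^+$.

For $\pi^-$, conditions (2) involve the sink quantities only at payoffs below $p_j$, and the source quantities only at payoffs above $p_i$. At those payoffs, $\mathcal N(-h)$ and $\mathcal N'(-6h)$ have the same quantities. Hence $\pi^-$ is a lower solution of $\mathcal N'(-6h)$. Similarly, $\pi^+$ is an upper solution of $\mathcal N'(6h)$. Proposition 1 now gives

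$$\pi^-\preceq p^-,\qquad p^+\preceq\pi^+. \tag{17}$$

For $h\le s\le3h$, an equilibrium of $\mathcal N'(s)$ is an upper solution of $\mathcal N'(h)$ and a lower solution of $\mathcal N'(3h)$. By proposition 1 it lies between $p^0$ and $p^+$. In the same way, the equilibria for $-3h\le s\le-h$ lie between $p^-$ and $p^0$. This proves the first assertion for either choice.

Since equilibria exist, we also have $p^-\preceq p^0\preceq p^+$. By (17), the two candidates for $I_j$ are adjacent subintervals of the old $I_j$. The second assertion follows. Q.E.D.

After $J$ stages the total length, or its expectation, is at most $MC2^{-J}\le\epsilon/W$. Thus all intervals have length at most $\epsilon$. With coins this holds with probability at least $1-1/W$, by Markov's inequality.

It remains to construct a flow. For this we use the scalar version of (7), with a level set argument of the kind used in [1].

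**PROPOSITION 7**

Let fixed quantities satisfy (3), and let $0<\gamma\le1/10$. Let a subgraph $H$ and a node set $Q$ be given. Suppose that some flow $f^\circ$ on $H$ has $f^\circ(v)\le e^{\gamma}b_v$ for all $v$, and $f^\circ(v)\ge e^{-\gamma}b_v$ for $v\in Q$. Then $O(\gamma^{-2}\log^3(W/\gamma))$ local rounds find a flow $x$ on $H$ with $x(v)\le e^{5\gamma}b_v$ for all $v$, and $x(v)\ge e^{-5\gamma}b_v$ for $v\in Q$.

*Proof*

Discard the isolated nodes of $H$, none of which is in $Q$. Define $L$ and $\tau$ by (4) with $\gamma$ in place of $\delta$. Starting from zero, iterate on scalars

$$\lambda_v:=\frac{\tau}{1+\tau}\ln\frac{b_v}{\sum_u e^{\lambda_u/\tau}},$$

where $u$ ranges over the neighbors of $v$ in $H$. For $v\notin Q$, replace a positive result by $0$. This is a contraction as in (8).

Consider its fixed point, and put $x_{uv}=e^{(\lambda_u+\lambda_v)/\tau}$. Then $x(v)\le b_ve^{-\lambda_v}$, with equality unless $v\notin Q$ and $\lambda_v=0$. With $d=\tau L$, we make two observations:

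(a) If $\lambda_v>0$, then $x_{uv}\le W$, so every neighbor $u$ has $\lambda_u\le d-\lambda_v$.

(b) The arcs at $v$ with $\lambda_u+\lambda_v<-d$ carry together at most $We^{-L}\le\gamma b_v/16$.

Let $S(\theta)$ be the set of sinks with $\lambda_j\le-\theta$. Take $\theta\ge2\gamma$, and let $F$ be the set of sources with $\lambda_i\ge\theta-d$. Since $\theta-d\ge\gamma$, we have $F\subset Q$. By (a), all neighbors of $F$ are in $S(\theta-2d)$. Using (b), and summing node totals over $F$, we obtain

$$(e^{2\gamma}-\gamma/16)\,b(S(\theta))\le x(F)\le e^{-\gamma}b(F)\le f^\circ(F)\le e^{\gamma}b(S(\theta-2d)).$$

Hence $b(S(\theta-2d))\ge e^{\gamma/2}b(S(\theta))$. Starting at $\theta=3\gamma$, this can be applied at least $\gamma/(2d)=128L/\gamma$ times. Since $e^{64L}>W$, the set $S(3\gamma)$ is empty. The same argument applies to sources. Thus all $\lambda_v>-3\gamma$, and by (a) all $\lambda_v\le4\gamma$.

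The first iterate has norm at most $\tau L/(1+\tau)$, so the initial distance to the fixed point is at most $L$. After $O(L/\tau)$ rounds the distance is at most $\tau\gamma/2$. Every arc flow is then within a factor $e^\gamma$ of its limit. Q.E.D.

*Proof of proposition 5*

Write the final intervals as $[p_j,\bar p_j]$, where $\bar p_j\le p_j+\epsilon$. Put

$$w_i=\max\{0,\ \max_k g_{ik}(\bar p_k)\}.$$

Let $H$ consist of the arcs with $g_{ij}(p_j)\ge w_i$. Let $Q$ consist of the sources with $w_i>0$ and the sinks with $p_j>0$.

Take an equilibrium $(\pi,f^\circ)$ of the final market $\mathcal N$. By proposition 6, $p_j\le\pi_j\le\bar p_j$, so $\pi_i\ge w_i$. It follows that $f^\circ$ uses only arcs of $H$, and that $\pi_v>0$ on $Q$. Each stage changes the quantities by a factor of at most $e^{7h}$, so their total change is at most $e^{\gamma}$. The hypothesis of proposition 7 therefore holds, and we obtain a flow $x$.

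Each source that is in $Q$, or has $x(i)>\alpha_i$, now rescales its flows to have sum $\alpha_i$. The scale factors lie between $e^{-5\gamma}$ and $e^{5\gamma}$, so the resulting flow $f$ satisfies (16). Condition (14) holds on $H$. Condition (15) holds because $f(i)<\alpha_i$ implies $w_i=0$.

There are $4J=O(\Lambda)$ runs of LADDER. Each has $O(\Lambda^2/h^2)=O(\Lambda^4/\delta^2)$ rounds and rungs. The quantity functions acquire at most $J$ additional steps. Parallel sorting and partial sums give the remaining bounds. Q.E.D.

## 6. The ordinal transportation problem

Suppose that each node ranks its arcs strictly. Let the positive integers $a_{ij}\le M$ and $r_{ij}\le N$ be the ranks given to $(i,j)$ by $i$ and by $j$, a larger rank being better. Following Baïou and Balinski [6], a flow that respects supplies $\alpha$ and demands $\beta'$ is *stable* if no arc $(i,k)$ has both of these properties:

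(a) Either $f(i)<\alpha_i$, or $i$ sends flow to a sink that it ranks below $k$.

(b) Either $f(k)<\beta'_k$, or $k$ receives flow from a source that it ranks below $i$.

**PROPOSITION 8**

Let the preferences be strict, let the fixed quantities satisfy (3), and let $0<\delta\le1$. Within the bounds of proposition 5, with $\Lambda=O(\log(W/\delta))$, one can compute demands $\beta'_j\in[e^{-\delta}\beta_j,e^{\delta}\beta_j]$ and a flow that is stable for $\alpha$ and $\beta'$.

If all quantities are $1$ and $\delta$ is fixed, one can find in NC a set of at most $3\delta(N+M)$ nodes, together with a stable matching of the remaining nodes.

*Proof*

Let $g_{ij}$ be piecewise linear through the points

$$(0,\ a_{ij}+\tfrac12),\qquad (r_{ij},\ a_{ij}),\qquad (r_{ij}+\tfrac14,\ 0),$$

with slope $-1$ outside their range. Apply proposition 5 with $\epsilon=1/4$ and $C=N+1$. Put $\beta'_j=f(j)$ if $p_j>0$, and $\beta'_j=\max\{\beta_j,f(j)\}$ otherwise.

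Suppose that $(i,k)$ has property (a). By (14) or (15), $g_{ik}(p_k+\frac14)<a_{ik}$. Hence $p_k>r_{ik}-\frac14>0$, and $f(k)=\beta'_k$. If $f_{i'k}>0$, then $g_{i'k}(p_k)\ge0$, so

$$r_{i'k}\ge p_k-\tfrac14>r_{ik}-\tfrac12.$$

Since ranks are integers, $r_{i'k}\ge r_{ik}$. Thus property (b) fails, and $f$ is stable.

Now let all quantities be $1$. Let $Q$ consist of the sources with $f(i)=1$ and the sinks with $p_j>0$. Weight each arc in the support of $f$ by its number of endpoints in $Q$. The fractional matching $e^{-\delta}f$ has weight at least $e^{-2\delta}|Q|$, and by total unimodularity so does some matching in the support.

For fixed $\delta$, a matching with at least $1-\delta$ times the maximum weight can be found in NC [18]. It leaves at most $3\delta|Q|$ nodes of $Q$ uncovered, and we remove these. Suppose that a remaining source $i$ prefers a remaining sink $k$ to its partner, or is unmatched and adjacent to $k$. Then $(i,k)$ has property (a) for $f$. As shown above, $k$ belongs to $Q$, so it is matched, and it ranks its partner at least as high as $i$. The matching is therefore stable.

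Finally, each tariff evaluation adds $O(\log W)$ bits to a rung, and both contractions tolerate rounding errors. Numbers of polylogarithmic length suffice in the iterations. Q.E.D.

## 7. Conclusions

A relative tolerance on the quantities removes the dependence of an auction on the values. For arbitrary tariffs and a fixed tolerance, local bidding locates every price in polylogarithmically many rounds. Repeated anchoring then plays the role that $\epsilon$-scaling has in the linear case.

Our bounds are polynomial in $1/\delta$ and not in $\log(1/\delta)$. The exact results of section 4 are consequently polynomial for assignment problems, but only pseudopolynomial for large supplies. The constants have not been optimized, and we report no computational experiments.
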